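# A SHORT JUSTIFICATION OF GLOVER'S LEAST COST ALGORITHM FOR INTEGER PROGRAMS WITH POSITIVE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1966 Fred Glover gave an enumeration algorithm for the integer programming problem over a finite additive group, and extended it to a linear objective with positive coefficients over an arbitrary set of nonnegative integer vectors. His main result is that the algorithm reaches an optimal solution, if there is one, although it discards vectors by two rules, ordinary dominance and local dominance.

We prove this result, for both rules as they are used in Glover's proof, by one induction and one exchange. The algorithm turns out to be a merge of sorted queues, and it is then enough to follow a single path in the enumeration tree.

Glover also states a stronger completion property and an early stopping criterion. We give short proofs of both under ordinary dominance. This restriction cannot be removed: an example in three variables shows that both are false when local dominance is admitted.

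## 1. Introduction

Consider a pure integer program with integer data, rewritten in terms of an optimal basis of its linear relaxation as

(1) Minimize $cx$ subject to $Ax+s=b$, with $x,s\ge 0$ and integer.

Gomory [10] drops the sign condition on the basic variables $s$. If $A_j$ is the $j$th column of $A$ and $A_0=b$, what remains is

(2) Minimize $cx$ subject to $\sum A_jx_j\equiv A_0 \pmod 1$, with $x\ge0$ and integer.

The $A_j$ generate a finite group modulo 1, whose order we call $D$. Problems (1) and (2), with or without further constraints, are instances of

(3) Minimize $cx$ subject to $x\in F$,

where $F$ is any set of nonnegative integer $n$-vectors.

From now on "vector" means a nonnegative integer $n$-vector, and $e_j$ is the $j$th unit vector. As in Section 4 of Glover's report [8], every cost $c_j$ is assumed positive. We do not need $F$ to be bounded.

## 2. Earlier Work on Problems (2) and (3)

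Problem (2) is a shortest route problem on the group, and Chen and Zionts [2] compare several methods based on this fact. That viewpoint does not by itself justify Glover's algorithm for (3), where there need be no group and the dominance tests may depend on earlier eliminations.

The justification in [8] occupies Propositions 1–6 and Remarks 1–7. Separate arguments show that no vector is repeated, that costs do not decrease, that ties are in lexicographic order, and that the unpruned sequence omits nothing. The pruned sequence is then shown to be a subsequence of the unpruned one, and the missing terms are characterized exactly. An exchange argument on a lexicographically largest solution finishes the proof. We know of no shorter published proof for (3). A journal paper on the group problem followed [9]; we have not consulted it, and all our comparisons are with [8].

We keep Glover's final exchange and replace what precedes it by a single observation: the algorithm always selects the least waiting vector in a fixed order compatible with addition. There is then no need to compare two runs or to determine which vectors are missing.

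The ingredients are familiar. Orders compatible with addition underlie the Gröbner basis approach of Conti and Traverso [4] and Thomas [12]. There the optimal solutions for varying right hand sides form an order ideal (see [11, Section 2]), an idea we use in Section 6. Enumeration in such an order appears in [6] and, for cosets of codes, in [1]. Merging shifted copies of a sequence while it is being produced is the device of Dijkstra's solution to Hamming's problem [5]. The use of one order to keep dominance tests compatible appears in [3] and [7]. No result of these works is assumed below.

## 3. The Algorithm

Write $x\prec y$ if $cx<cy$, or if $cx=cy$ and the first nonzero component of $x-y$ is positive. This is a total order, and the words "least" and "increasing" will refer to it when applied to vectors. Since the comparison depends only on $x-y$,

(4) $x\prec y$ if and only if $x+w\prec y+w$.

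Since $c>0$, each vector has finitely many predecessors, and $x\prec x+w$ for $w\ne0$. If (3) is feasible, let $x^*$ be its least feasible vector. This is the lexicographically largest optimal solution.

Let $d(x)$ be the index of the first nonzero component of $x$, with $d(0)=n$. The *children* of $x$ are the vectors $x+e_j$ with $j\le d(x)$. Such a child has $d(x+e_j)=j$, so each $y\neq0$ has exactly one parent, $y-e_{d(y)}$. The vectors therefore form a tree with root $0$. We count a vector among its own ancestors and descendants. Its other descendants are the "permissible continuations" of [8].

The algorithm keeps a list of vectors and $n$ queues $Q_1,\dots,Q_n$. To *list* $x$ is to append it to the list and to put each child $x+e_j$ at the back of $Q_j$. A vector in a queue is *waiting*. Begin by listing $0$, and stop if it is feasible.

1. If every queue is empty, stop and report infeasibility. Otherwise select a cheapest vector $y$ among the fronts of the queues, breaking ties by the smallest queue index, and remove it from its queue.
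2. Apply the rules below as often as desired. If $y$ has been eliminated, now or earlier, one may discard it and return to 1.
3. List $y$. If it is feasible, stop. Otherwise return to 1.

The rules apply to a listed vector $x$ and any unlisted vector $y$ with $x\prec y$.

**Rule 1** (ordinary dominance). If $x+w$ is optimal for every vector $w$ such that $y+w$ is optimal, eliminate all vectors $v\ge y$.

**Rule 2** (local dominance). If $x+w$ is optimal for every vector $w$ such that $y+w$ is an optimal descendant of $y$ not yet eliminated, eliminate all descendants of $y$.

Under either rule, the descendants of an eliminated vector are eliminated with it.

This is the algorithm of [8] in other notation. There the list $x(0),x(1),\dots$ is called $\bar S$, or $S$ when instruction 2 is omitted. The queue $Q_j$ is stored as a pointer $t_j$, and consists of the vectors $x(i)+e_j$ with $i\ge t_j$ and $j\le d(x(i))$. Its front has cost $N_j$, and $T$ indexes the nonempty queues. The set $\bar R(y)$ describes the proper descendants of $y$ left after the rules have been applied to earlier vectors.

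We have made three conventions explicit. The vector $0$ is tested for feasibility, the test in Rule 2 includes $w=0$, and the dominating vector precedes the dominated one. Glover's proof of his Proposition 6 uses the last two, and Remark 3 shows that they are necessary.

## 4. Validity of the Algorithm: Propositions and Proofs

**Proposition 1.** Instruction 1 always selects the least waiting vector, and the selected vectors are strictly increasing. This remains true if waiting vectors are deleted arbitrarily during the run.

*Proof.* Suppose, on arrival at instruction 1, that $0$ and the vectors selected so far form a strictly increasing sequence and precede all waiting vectors. This holds at the first arrival. The list is then strictly increasing, and by (4) so is each queue.

If the fronts of $Q_j$ and $Q_k$ have equal cost and $j<k$, the former precedes the latter, because their first nonzero components are in positions $j$ and $k$. Thus the selected vector $y$ precedes all other waiting vectors. It also precedes its children, so the supposition holds at the next arrival. Deletions do not disturb it. ∎

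Call $u$ a *completion* of $z$ if $u+z$ is optimal. The least completion of $0$ is $x^*$.

**Proposition 2.** Let $u$ be the least completion of $z$, and assume that $z=0$ or that only Rule 1 is used. Then $u$ is never eliminated.

*Proof.* Otherwise consider the first application of a rule that eliminates $u$. It involves vectors $x\prec y$ with $u=y+w$, so $y+w+z$ is optimal. The hypothesis of Rule 1 then makes $x+w+z$ optimal. So does that of Rule 2, since in that case $z=0$ and $u$ is a descendant of $y$ not yet eliminated. Hence $x+w$ is a completion of $z$. But $x+w\prec u$ by (4). ∎

We can now prove the main result.

**Proposition 3.** Let problem (3) be feasible, with $c>0$.

(i) However Rules 1 and 2 are applied, the algorithm stops after finitely many steps with the optimal solution $x^*$.

(ii) If only Rule 1 is used, every vector $z$ that has a completion has one in the final list.

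*Proof.* For (i) take $z=0$. In both cases let $u$ be the least completion of $z$. Either $z=0$ and $u=x^*$, or $cu<cx^*$. So no vector preceding $u$ is feasible.

By Proposition 2, no ancestor of $u$ is eliminated. Until $u$ is listed, therefore, the first unlisted vector on the path from $0$ to $u$ is waiting at each arrival at instruction 1. So the queues are not all empty, and by Proposition 1 the vectors selected are distinct and $\preceq u$. Only finitely many vectors precede $u$, and none of them can stop the algorithm at instruction 3. Hence $u$ is listed. ∎

Part (i) is Glover's validity theorem, and shows in particular that a report of infeasibility is correct. Part (ii) is his Proposition 6 under ordinary dominance.

**Remark 1.** Propositions 1–5 of [8] follow as well. The list is strictly increasing, so it has no repetitions, its costs do not decrease, and its ties are in decreasing lexicographic order. Without instruction 2, every unlisted vector has a waiting ancestor, so the least waiting vector is the least unlisted one. Thus $S$, if allowed to continue, runs through all vectors in increasing order, and $\bar S$ is a subsequence of it.

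## 5. Application to Problem (2), and the Effect of Additional Constraints

Let $A(x)$ be the group element $\sum A_jx_j$. For problem (2), discard the selected vector $y$ exactly when $A(y)=A(x)$ for some listed $x$. This is a case of Rule 1: we have $x\prec y$, and whenever $y+w$ is feasible, $x+w$ is feasible and no more costly.

At most $D$ vectors are then listed and at most $nD$ are selected, so the algorithm stops whether or not (2) is feasible. Moreover, each listed $x$ is optimal for the right hand side $A(x)$. Indeed, the run for that right hand side agrees with the given run until it stops at $x$, and Proposition 3 applies.

Additional constraints make Rule 2 useful, but that rule can destroy the completion property.

**Remark 2.** Proposition 6 of [8], which asserts part (ii) above for both rules, is false in that generality. Consider

(5) Minimize $3x_1+2x_2+4x_3$ subject to $x_1+x_2+x_3\equiv2\pmod 3$, with all $x_j\in\{0,1\}$.

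The only optimal solution is $e_1+e_2$. The algorithm lists $0$ and $e_2$ and then selects $e_1$. The descendants of $e_1$ are its positive multiples, none of which is feasible, so Rule 2 allows $e_1$ to be discarded. The specific test for bounded variables in [8, Section 5] also discards it, since $A(e_1)=A(e_2)$ and $d(e_1)<d(e_2)$. Yet $e_1$ is the only completion of $z=e_2$.

The proof in [8] applies local dominance to $w+z$ when only $w$ is known to lead to a descendant of $y$. This is harmless when $z=0$.

**Remark 3.** The conventions on the rules are needed for Proposition 3(i). If $w=0$ were exempt from the test in Rule 2, an optimal $y$ would pass the test vacuously and could be discarded.

To see the need for $x\prec y$, take $c=(1,1,1,1)$ and $F=\{e_1+e_2+e_3,\ e_1+e_3+e_4\}$. Discard $e_2$ by Rule 2, and list the other selected vectors until $e_3+e_4$ is selected. Rule 1 with $(x,y)=(e_2+e_3,\ e_3+e_4)$ eliminates the second feasible vector. With the wrongly ordered pair $(x,y)=(e_4,e_2)$ it would eliminate the first as well.

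When Rule 1 is used alone, the requirement $x\prec y$ may be omitted in Proposition 3. Until the least completion $u$ is eliminated, no vector $\le u$ is eliminated. Every unlisted $y\le u$ then has an ancestor that is waiting or has just been selected, so $y$ follows all listed vectors by Proposition 1. The first application to eliminate $u$ would thus have $x\prec y$ in any case.

## 6. The Variation with Early Stopping

Section 6 of [8] shortens the search by testing sums of two listed vectors. Let $C$ be the cost of the best feasible solution found so far, initially $\infty$, and let $c_M=\max c_j$. When instruction 3 lists an infeasible $y$, the following is performed before returning to 1.

> 3A. For each listed $x$, including $x=y$, such that $x+y$ is feasible, record $x+y$ if it improves $C$, and *close* every listed vector that is $\ge x$ or $\ge y$. Waiting children of closed vectors may be deleted.

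In addition, when $C<\infty$, the algorithm halts upon selecting $y$ if no listed vector $a$ satisfies

(6) $cy-c_M\le ca<C-cy$.

This is Glover's criterion $N_J-c(h)>c_M$, where $N_J=cy$ and $c(h)$ is the largest listed cost below $C-cy$. It includes the case $cy\ge C$. However the algorithm stops, it returns the best feasible solution found at instruction 3 or 3A.

**Proposition 4.** Let (3) be feasible, with $c>0$, and let only Rule 1 be used. Then the variation stops after finitely many steps with an optimal solution.

*Proof.* We may assume $x^*\ne0$. As soon as $x^*$ is a sum of two listed vectors, instruction 3 or 3A makes $C=cx^*$. We claim that at each arrival at instruction 1 with $C>cx^*$,

(7) every unlisted $v\le x^*$ has a waiting ancestor.

This is true at the first arrival. Suppose it is true when $y$ is about to be selected. By Proposition 1,

(8) every unlisted $v\le x^*$ satisfies $y\preceq v$.

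Property (7) can be lost only if some vector $\le x^*$ is discarded or closed. None is discarded, since Rule 1 would eliminate $x^*$ along with it, contrary to Proposition 2. If one is closed after $y$ is listed, there are listed vectors $x,x'$ with $x\le x^*$ and $x+x'$ feasible. From $x^*\preceq x+x'$ and (4) we get

$$x^*-x\preceq x'\preceq y.$$

By (8), $x^*-x$ either was listed earlier or equals $y$. So $x^*$ is a sum of two listed vectors, and this step ends with $C=cx^*$. The claim follows.

Now consider any arrival with $C>cx^*$. By (7), $x^*$ has a waiting ancestor $v$, so some $y\preceq v\preceq x^*$ is selected. Hence there are finitely many such arrivals, and instruction 3 can stop the algorithm only with $y=x^*$. The parent $a$ of $v$ is listed, so $x^*-a$ is not, and (8) gives $cy\le cx^*-ca$. Therefore

$$cy-c_M\le cv-c_M\le ca\le cx^*-cy<C-cy.$$

Thus $a$ satisfies (6), and the early halt does not occur. It follows that $C$ reaches $cx^*$. After that, the algorithm stops at the latest when it selects a vector of cost at least $C$, which takes finitely many steps by Proposition 1. ∎

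Here too the requirement $x\prec y$ in Rule 1 may be omitted. While $C>cx^*$, (8) shows that every unlisted vector $\le x^*$ follows all listed vectors.

**Remark 4.** Proposition 4 is Proposition 7 of [8] under ordinary dominance. It fails when Rule 2 is admitted. In problem (5), list $0$ and $e_2$, discard $e_1$ as before, and list $2e_2$ and $e_3$. Instruction 3A finds $e_2+e_3$, sets $C=6$, and closes $e_2$, $2e_2$ and $e_3$.

Any vector still waiting costs at least 5. For such a vector (6) would require $1\le ca<1$, because $c_M=4$. So the algorithm stops with cost 6, although the optimal cost is 5.

## 7. Concluding Remarks

The validity of the algorithm rests on two uses of (4). It keeps each queue sorted, and it turns a dominating vector into an earlier solution. The tiebreaking rule of instruction 1 makes the merge of the queues follow that same order.

The argument also explains the difference between the two rules. Both spare the ancestors of $x^*$, which is all that the basic algorithm needs. Rule 1 spares every vector $v\le x^*$, and this allows the variation to assemble $x^*$ from two listed parts. The devices for special constraints in Sections 7 and 8 of [8] are separate from the main result and have not been treated here.
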